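# A Short Proof of the Bias and Variance Expansions for Kernel Estimators of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chen (2004) gave second order expansions for the bias and the variance of a two-bandwidth kernel estimator of the expected shortfall. We give a short proof of these expansions, with some errors in the printed statement corrected. The losses are geometrically α-mixing, with a finite moment of order above two. Their marginal and bivariate distributions are smooth near the value at risk, where the density is positive, and the bandwidths range from about $n^{-1/3}$ to $n^{-1/4}$. The proof does not expand the quantile estimator or differentiate the kernel, and it also covers the sample estimator and the one-bandwidth estimator. The second order variance term is shown to be the integral of a square, so at this order a second bandwidth cannot lower the variance.

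Key Words: Bahadur expansion; Expected shortfall; Kernel estimator; Smoothing bandwidth; Weak dependence.

## 1. INTRODUCTION

The value at risk (VaR) and the expected shortfall (ES) summarize the upper tail of a loss distribution. Let $\{Y_t\}$ be a strictly stationary sequence of losses with marginal distribution function $F$, observed for $t=1,\dots,n$. For a fixed $p\in(0,1)$, the two measures are
$$\nu_p=\inf\{u:F(u)\ge 1-p\}\quad\text{and}\quad \mu_p=E(Y_t\mid Y_t>\nu_p).$$

Scaillet (2004) introduced a kernel estimator of $\mu_p$. Chen (2004) proposed smoothing the VaR and the excess losses with different bandwidths. His main result, Theorem 2, expands the bias and the variance of the resulting estimator. Its proof splits the estimator into four terms by Taylor expansion and evaluates their variances and covariances in turn. It takes from Chen and Tang (2003) an expansion of the kernel VaR estimator, the bias of that estimator and a covariance lemma. We know of no other proof of the two-bandwidth theorem. The published version, Chen (2008), concludes that Scaillet's estimator does not improve on the sample estimator. Our comparisons all refer to the 2004 text, and we claim no priority for correcting its misprints.

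Simple arguments are known at the first order. The variational formula of Rockafellar and Uryasev (2002) shows that the ES is insensitive to a small error in the threshold. Wei and Zitikis (2022, Corollary 2.1) express this through an elementary inequality, and Lemma 2 below uses the same idea. See also Zwingmann and Holzmann (2016) for first order theory under weak conditions.

With two bandwidths, such an argument leaves an additional remainder, bounded by about $n^{-3/4}$. The Cauchy–Schwarz inequality bounds its effect on the variance only by about $n^{-5/4}$, whereas the term to be identified has order $n^{-4/3}$ at bandwidths of order $n^{-1/3}$. We overcome this by recomputing the threshold, for each observation, without that observation and its neighbours. Deleting neighbours is a classical device for dependent sums (Stein, 1972; Tikhomirov, 1980). Du, Escanciano and Pei (2026) use a related deletion in ES backtesting under β-mixing.

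The theorem is thereby reduced to the mean and the variance of a single sample average. For the VaR estimator we need only a rate of convergence. The only results quoted are Davydov's covariance inequality and a Bernstein inequality.

Section 2 defines the estimators. Section 3 states the results and lists the corrections, and Section 4 gives the consequence for bandwidth selection. The proofs are in the appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $K$ be a symmetric probability density and let $U$ have density $K$, independently of the data. We write $E_U$ for the expectation over $U$ alone, and $y^+=\max(y,0)$. For $r\ge0$ put
$$G_r(x)=P(rU\ge x),\qquad S_r(x)=n^{-1}\sum_{t=1}^nG_r(x-Y_t).$$
Thus $S_0$ is the empirical survival function, and $S_r(x)=E_US_0(x-rU)$.

For $b>0$, the kernel VaR estimator $\hat\nu_{p,b}$ is any measurable solution of $S_b(x)=p$. Chen's two-bandwidth estimator is
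$$\hat\mu_{p,h,b}=\frac{n^{-1}\sum_{t=1}^nE_U\{(Y_t+hU)I(Y_t+hU\ge\hat\nu_{p,b})\}}{S_h(\hat\nu_{p,b})}.\tag{1}$$
We set it equal to $\hat\nu_{p,b}$ if the denominator vanishes.

Let $\hat\nu_{p,0}$ be the order statistic $Y_{([n(1-p)]+1)}$. Then (1) with $h=b=0$ is the sample estimator $\hat\mu_p$, the average of the losses at or above the sample VaR. Scaillet's estimator is
$$\tilde\mu_{p,h}=(np)^{-1}\sum_{t=1}^nY_tG_h(\hat\nu_{p,h}-Y_t)=\hat\mu_{p,h,h}-p^{-1}hE_U\{US_0(\hat\nu_{p,h}-hU)\}.\tag{2}$$

## 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, $A\in\sigma(Y_s:s\le t)$ and $A'\in\sigma(Y_s:s\ge t+k)$. Let $F_k$ be the distribution function of $(Y_1,Y_{k+1})$. The conditions are as follows.

(i) $\alpha(k)\le C\rho^k$ for some $\rho\in(0,1)$ and all $k\ge1$.

(ii) (a) $E|Y_t|^{2+\delta}<\infty$ for some $\delta>0$. On a neighbourhood $\mathcal B$ of $\nu_p$, $F$ has a twice continuously differentiable density $f$, and $f(\nu_p)>0$.
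(b) Each second partial derivative of $F_k$ exists and is bounded, uniformly in $k\ge1$, wherever the variables of differentiation lie in $\mathcal B$.

(iii) For $r=h$ and $r=b$, $nr^{3-\beta}\to\infty$ for every $\beta>0$, and $nr^4\log^2n\to0$.

(iv) $K$ is a symmetric probability density on $[-1,1]$, or the standard normal density. Its variance is $\sigma_K^2$.

These are Chen's conditions with the implicit parts written out. His proof divides by $f(\nu_p)$ and sums over the lags $k$. His kernel moments are integrals over $[-1,1]$, while his simulations use the normal kernel. He asks for the derivatives of $F_k$ to be bounded "in $\mathcal B(\nu_p)$". Example 1 in the appendix shows that the variance expansion is false if this is read as a bound on $\mathcal B\times\mathcal B$ only.

We write $\tilde O(a_n)$ for a quantity bounded in absolute value by $C(\log n)^Ca_n$ with a nonrandom constant $C$. The $L^q$ norm is $\|\cdot\|_q$. Put $\theta=\delta/(2+\delta)$ and
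$$\sigma_0^2(p,n)=Var\{(Y_1-\nu_p)^+\}+2\sum_{k=1}^{n-1}Cov\{(Y_1-\nu_p)^+,(Y_{k+1}-\nu_p)^+\}.$$

The first result is Chen's Theorem 1, with a smaller remainder than his $o_p(n^{-3/4+\kappa})$.

**Theorem 1.** Under conditions (i) and (ii)(a),
$$\hat\mu_p=\mu_p+p^{-1}\Big\{n^{-1}\sum_{t=1}^n(Y_t-\nu_p)^+-p(\mu_p-\nu_p)\Big\}+R_n,\qquad \|R_n\|_2=\tilde O(n^{-1}).$$
Consequently $Bias(\hat\mu_p)=\tilde O(n^{-1})$ and $Var(\hat\mu_p)=n^{-1}p^{-2}\sigma_0^2(p,n)+\tilde O(n^{-3/2})$.

For the main theorem, let $c_K(t)=\int uK(u)\int_{-\infty}^{tu}K(v)\,dv\,du$.

**Theorem 2.** Under conditions (i)–(iv),
$$Bias(\hat\mu_{p,h,b})=\tfrac12p^{-1}\sigma_K^2\{h^2f(\nu_p)+(h^2-b^2)(\mu_p-\nu_p)f'(\nu_p)\}+o(h^2+b^2),\tag{3}$$
$$Var(\hat\mu_{p,h,b})=n^{-1}p^{-2}\{\sigma_0^2(p,n)+(\mu_p-\nu_p)^2f(\nu_p)J(h,b)\}+r_n,\tag{4}$$
where
$$J(h,b)=-2\big[b\{c_K(1)-c_K(b/h)\}+h\{c_K(1)-c_K(h/b)\}\big]=\int\{G_h(y)-G_b(y)\}^2dy\tag{5}$$
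and $r_n=\tilde O\{n^{-1}(h+b)^{1+\theta}+n^{-3/2}\}$. In particular $r_n=o\{n^{-1}(h+b)\}$, and $r_n=o(n^{-1}h)$ if $b=O(h)$ or $\delta>1$.

**Corollary 1.** Under conditions (i)–(iv),
$$Bias(\tilde\mu_{p,h})=-\tfrac12p^{-1}\sigma_K^2h^2f(\nu_p)+o(h^2),\qquad Var(\tilde\mu_{p,h})=n^{-1}p^{-2}\sigma_0^2(p,n)+o(n^{-1}h).$$

These statements depart from the printed ones in four places, in each of which the printed version is false in general.

1. Chen's bias formula (9) has $\nu_p+\mu_p$ where $\nu_p-\mu_p$ is needed. The bias cannot change when a constant is added to every loss.
2. His leading variance term has $p^{-1}$ in place of $p^{-2}$. The latter already follows from his Theorem 1.
3. He states the variance remainder as $o(n^{-1}h)$, although his proof arrives at $o\{n^{-1}(h+b)\}$ in (A.33). The two agree when $b=O(h)$. Example 2 shows that the first can fail otherwise.
4. The bias of $\tilde\mu_{p,h}$ in his (12) has the wrong sign.

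The second order term of (4) is exactly the printed one. Chen takes the square bracket in (5) to be nonnegative and infers a variance reduction. The last expression in (5) shows that the bracket is negative whenever $h\ne b$.

## 4. BANDWIDTH SELECTION

Under conditions (i)–(iv), Theorems 1 and 2 give
$$MSE(\hat\mu_{p,h,b})-MSE(\hat\mu_p)=Bias^2(\hat\mu_{p,h,b})+\frac{(\mu_p-\nu_p)^2f(\nu_p)}{np^2}J(h,b)+o\Big(\frac{h+b}n\Big).$$
Both explicit terms are nonnegative. If $h$ and $b$ are fixed positive multiples of $n^{-1/3}$, then $n^{4/3}$ times the difference has a strictly positive limit. This is ensured by $J$ when $h\ne b$, and by the bias when $h=b$. Hence no such choice improves asymptotically on the sample estimator. This does not rule out gains in small samples, such as those in Chen's simulations.

## APPENDIX: Technical Details

We use two published inequalities.

*Davydov (1968).* If $X$ is measurable for $\sigma(Y_s:s\le t)$ and $X'$ for $\sigma(Y_s:s\ge t+k)$, then
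$$|Cov(X,X')|\le 12\,\alpha(k)^\theta\|X\|_{2+\delta}\|X'\|_{2+\delta}.$$

*Merlevède, Peligrad and Rio (2009, Theorem 2).* Let $\{X_t\}$ be stationary and centred, with $|X_t|\le1$ and α-mixing coefficients at most $e^{-c_0k}$, where $c_0>0$. Let $v^2=Var(X_1)+2\sum_{k\ge1}|Cov(X_1,X_{k+1})|$. There is $c>0$, depending only on $c_0$, such that for $n\ge2$ and $x>0$,
$$P\Big(\Big|\sum_{t=1}^nX_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{nv^2+1+x\log^2n}\Big).$$
Since $\alpha(k)\le1/4$, condition (i) provides such a $c_0$.

All the estimators shift with the data, so we assume $\nu_p=0$. Write $\mu,\hat\mu,\hat\nu$ for $\mu_p,\hat\mu_{p,h,b},\hat\nu_{p,b}$, and note that $EY_t^+=p\mu$. Fix $\mathcal N=[-\eta,\eta]$ such that $[-2\eta,2\eta]\subset\mathcal B$ and $f>0$ on $[-2\eta,2\eta]$. Put $H=h+b$ and $m=\lceil\log^2n\rceil$. By (iii), $H^2=o(n^{-1/2})$.

Throughout, $n$ is large and $c,C$ are positive constants. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$; an example is $\alpha(m)^\theta$. We take $K$ supported on $[-1,1]$ and treat the normal kernel afterwards. Lemmas 1 and 2 do not use (ii)(b), and they also allow $h=b=0$.

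**Lemma 1.** Let $Z_r(x)=S_r(x)-ES_r(x)$. There are an event $\Omega$, with $P(\Omega^c)$ negligible, and a number $\epsilon=n^{-1/2}(\log n)^C$ such that on $\Omega$, for $r\in\{0,h,b\}$ and uniformly in $x\le y$ in $\mathcal N$,
$$Z_r(x)-Z_r(y)=\tilde O\big(\sqrt{(y-x)/n}+n^{-1}\big),\tag{A.1}$$
$$c(y-x)-\tilde O(n^{-1})\le S_r(x)-S_r(y)\le C(y-x)+\tilde O(n^{-1}),\tag{A.2}$$
$$|\hat\nu|\le\epsilon,\qquad S_b(\hat\nu)=p+\tilde O(n^{-1}),\qquad S_h(\hat\nu)=p+\tilde O(n^{-1/2}).\tag{A.3}$$

*Proof.* We follow the grid argument of Bahadur (1966). Consider an interval with probability $\pi$ and empirical frequency $\hat\pi$. The indicators of $Y_t$ falling in it have lag $k$ covariance at most $\min\{\pi,\alpha(k)\}$ in absolute value, so $v^2\le2m\pi+n^{-1}$. The Bernstein inequality gives
$$|\hat\pi-\pi|\le m^2\big(\sqrt{\pi/n}+n^{-1}\big)$$
except with probability $2e^{-cm}$.

The quantiles $F^{-1}(i/n)$, $0<i<n$, divide the line into points and open gaps, each gap having probability at most $1/n$. Let $\Omega$ be the event that the bound holds for the $O(n^2)$ intervals made up of these pieces. Any interval lies between two of them whose probabilities differ by at most $2/n$. Hence on $\Omega$ the bound holds for all intervals, up to a constant factor.

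Apply it to $[x-rU,y-rU)$ and average over $U$. This gives (A.1), and (A.2) follows by the arithmetic–geometric mean inequality. Applying it to $[-rU,\infty)$ and using $EU=0$ gives
$$S_r(0)=p+O(r^2)+\tilde O(n^{-1/2})=p+\tilde O(n^{-1/2}).$$
By (A.2), $S_b(\epsilon)<p<S_b(-\epsilon)$ for a suitable $\epsilon$. The definition of $\hat\nu$ gives $S_b(\hat\nu+)\le p\le S_b(\hat\nu)$, so $|\hat\nu|\le\epsilon$. The other two claims in (A.3) now follow from the upper bound in (A.2). □

We next introduce the average that replaces $\hat\mu$. Let
$$D(y)=G_h(y)-G_b(y),\qquad a(y)=E(y+hU)^+-y^+=E(hU-|y|)^+,\qquad e=a+\mu D,$$
$$\psi(y)=y^++e(y),\qquad T=n^{-1}\sum_{t=1}^n\psi(Y_t)-p\mu.$$
The function $D$ is odd, $|D|\le1$ and $0\le a\le h$. Both $D$ and $a$ vanish outside $[-H,H]$. By Fubini's theorem, $\int a=\frac12\sigma_K^2h^2$ and $\int yD(y)\,dy=\frac12\sigma_K^2(h^2-b^2)$. Expanding $f$ at $0$ gives
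$$ET=\int ef=\tfrac12\sigma_K^2\{h^2f(0)+(h^2-b^2)\mu f'(0)\}+O(H^3).\tag{A.4}$$
Together with Davydov's inequality, this shows that $\|T\|_2=O(n^{-1/2})$.

Let $\Delta(x)=S_h(x)-S_b(x)=n^{-1}\sum_tD(x-Y_t)$. Its mean $\bar\Delta(x)=E\{F(x-bU)-F(x-hU)\}$ has derivative $O(H^2)$ on $\mathcal N$, so
$$\bar\Delta(x)-\bar\Delta(0)=\tilde O(n^{-1})\quad\text{for }|x|\le2\epsilon.\tag{A.5}$$
Put $W=\{\Delta(\hat\nu)-\Delta(0)\}I(\Omega)$. By (A.1), (A.3) and (A.5), $W=\tilde O(n^{-3/4})$. If $h=b$, then $W=0$.

**Lemma 2.** $p(\hat\mu-\mu)=T-\mu W+R$, where $\|R\|_2=\tilde O(n^{-1})$.

*Proof.* On $\Omega$ we have $|zI(z\ge\hat\nu)-z^+|\le\epsilon I(-\epsilon\le z<\epsilon)$ for all $z$. Put $z=Y_t+hU$ and average over $t$ and $U$. By (A.2),
$$\Big|S_h(\hat\nu)\hat\mu-n^{-1}\sum_t\{Y_t^++a(Y_t)\}\Big|\le\epsilon\{S_h(-\epsilon)-S_h(\epsilon)\}=\tilde O(n^{-1}).$$
Since $D$ is odd, we also have
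$$S_h(\hat\nu)=S_b(\hat\nu)+\Delta(0)+W=p-n^{-1}\sum_tD(Y_t)+W+\tilde O(n^{-1}).$$
Therefore $S_h(\hat\nu)(\hat\mu-\mu)=T-\mu W+\tilde O(n^{-1})$. Multiplying by $p/S_h(\hat\nu)=1+\tilde O(n^{-1/2})$ gives $|R|\le\tilde O(n^{-1/2})|T|+\tilde O(n^{-1})$ on $\Omega$.

On $\Omega^c$, (1) gives $|R|\le C(1+\max_t|Y_t|)$, and this bound has $L^{2+\delta}$ norm $O(n)$. By Hölder's inequality, $\|RI(\Omega^c)\|_2$ is negligible. □

**Lemma 3.** There are functions $g_k$, $k\in\mathbb Z$, on $\mathcal N$ such that $E\{Y_s^+\phi(Y_t)\}=\int\phi\,g_{s-t}$ for every bounded measurable $\phi$ vanishing outside $\mathcal N$. Uniformly in $k$,
$$0\le g_k\le C\quad\text{and}\quad|g_k(x)-g_k(0)|\le C|x|^\theta.$$

*Proof.* Take $g_0(x)=x^+f(x)$. For $s\ne t$ and $z>0$, let $q_z(x)=\partial_xP(Y_t\le x,Y_s>z)$. By (ii), on $[-2\eta,2\eta]$ we have $0\le q_z\le f$, and $q_z$ has a Lipschitz constant $L$ not depending on $s,t,z$. Enlarge $L$ so that $f\le L\eta$ there.

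For $x\in\mathcal N$, a triangle of height $q_z(x)$ and area $q_z(x)^2/L$ fits under the graph of $q_z$. Hence $q_z(x)^2\le LP(Y_s>z)\le Cz^{-2-\delta}$. So $g_{s-t}=\int_0^\infty q_z\,dz$ is bounded, and it gives the stated identity by Fubini's theorem. Finally,
$$|g_{s-t}(x)-g_{s-t}(0)|\le C\int_0^\infty\min(|x|,z^{-1-\delta/2})\,dz\le C|x|^\theta.\qquad\square$$

**Lemma 4.** $Cov(T,W)=\tilde O(n^{-3/2})$.

*Proof.* We first recompute the threshold without the observations near time $t$. With sums restricted to $1\le s\le n$, let
$$M_t(x)=\Big\lfloor\sum_{s\le t-m}G_b(x-Y_s)\Big\rfloor+\sum_{s\ge t+m}G_b(x-Y_s).$$
This is nonincreasing in $x$, and $0\le nS_b-M_t\le2m$. Let $\hat\nu_t$ be the first point of the grid $n^{-1}\mathbb Z\cap[-2\epsilon,2\epsilon]$ at which $M_t\le np$, or the last grid point if there is none.

On $\Omega$ we have $\hat\nu_t\le\hat\nu+1/n$ and $S_b(\hat\nu_t)\le S_b(\hat\nu)+2m/n$. The lower bound in (A.2) then gives $\max_t|\hat\nu_t-\hat\nu|\le\tau$ for a nonrandom $\tau=\tilde O(n^{-1})$. Define
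$$w(x,y)=D(x-y)-D(-y)-\bar\Delta(x)+\bar\Delta(0),\qquad W^*=n^{-1}\sum_tw(\hat\nu_t,Y_t).$$
Then $Ew(x,Y_t)=0$ for each fixed $x$. By the monotonicity of $G_h$ and $G_b$, (A.5) and (A.2), on $\Omega$
$$|W-W^*|\le\sum_{r=h,b}\{S_r(\hat\nu-\tau)-S_r(\hat\nu+\tau)\}+\tilde O(n^{-1})=\tilde O(n^{-1}).$$
Both variables are bounded, so $\|W-W^*\|_2=\tilde O(n^{-1})$ and $Cov(T,W-W^*)=\tilde O(n^{-3/2})$. With $\zeta_s=\psi(Y_s)-E\psi(Y_s)$, it remains to bound
$$Cov(T,W^*)=n^{-2}\sum_{s,t}E\{\zeta_s\,w(\hat\nu_t,Y_t)\}.$$

*Terms with $|s-t|<m$.* Let $\phi(y)=\sum_{r=h,b}\{G_r(-2\epsilon-y)-G_r(2\epsilon-y)\}$. It vanishes outside $\mathcal N$, and $\int\phi=8\epsilon$. We have $|w(\hat\nu_t,Y_t)|\le\phi(Y_t)+E\phi(Y_t)$ and $|\zeta_s|\le Y_s^++C$. As $g_{s-t}$ and $f$ are bounded on $\mathcal N$, each term is $O(\epsilon)$. The total contribution is $O(m\epsilon/n)=\tilde O(n^{-3/2})$.

*Terms with $|s-t|\ge m$.* Call $\sigma(Y_j:j\le t-m)$ the past and $\sigma(Y_j:j\ge t+m)$ the future. For each grid point $x$ except the last, $\{\hat\nu_t\le x\}=\{M_t(x)\le np\}$. Split this event according to the value of the integer part in $M_t(x)$. It becomes a disjoint union of at most $n+1$ events, each the intersection of a past event and a future event.

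Taking differences, $I(\hat\nu_t=x)$ is a signed sum of $O(n)$ products of a past indicator and a future indicator. Summing over the grid, $E\{\zeta_sw(\hat\nu_t,Y_t)\}$ is a sum of $O(n^2)$ terms $E\{Xw(x,Y_t)X'\}$ with $x$ nonrandom. Here $X$ depends on the past and $X'$ on the future. The factor $\zeta_s$ is absorbed into one of them, and both have bounded $L^{2+\delta}$ norm. Since $Ew(x,Y_t)=0$,
$$E\{Xw(x,Y_t)X'\}=Cov\{X,w(x,Y_t)X'\}+E(X)\,Cov\{w(x,Y_t),X'\}.$$
This is $O\{\alpha(m)^\theta\}$ by Davydov's inequality, so the total contribution is negligible. □

**Proof of Theorem 1**

Take $h=b=0$ in Lemma 2. Then $e=0$ and $W=0$, which gives the expansion. The moment statements follow from $ET=0$ and $nVar(T)=\sigma_0^2(p,n)+O(n^{-1})$. The latter holds because the autocovariances of $Y_t^+$ decay geometrically, by Davydov's inequality. □

**Proof of Theorem 2**

By Lemma 2, $p\,Bias(\hat\mu)=ET+\tilde O(n^{-3/4})$. The last term is $o(H^2)$ by (iii), so (A.4) proves (3).

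By Lemmas 2 and 4, $p^2Var(\hat\mu)=Var(T)+\tilde O(n^{-3/2})$. The autocovariances of $\psi(Y_t)$ decay geometrically, uniformly in $n$. Hence, for any $t\ge m$,
$$nVar(T)=\sum_{|k|<m}Cov\{\psi(Y_t),\psi(Y_{t+k})\}+O(n^{-1}).$$
Substitute $\psi(y)=y^++e(y)$. The terms without $e$ sum to $\sigma_0^2(p,n)$, up to a negligible error. The others are
$$Var\{e(Y_t)\}=\mu^2f(0)\int D^2+O(H^2),$$
$$Cov\{e(Y_t),e(Y_{t+k})\}=O(H^2)\quad(k\ne0),$$
$$Cov\{e(Y_t),Y_{t+k}^+\}=\mu\int Dg_k+O(H^2).$$
These use $\int|D|=O(H)$, $\int a=O(H^2)$ and $Ee(Y_t)=O(H^2)$. The second also uses the bound on the joint density on $\mathcal N^2$ given by (ii)(b), and the third uses the boundedness of $g_k$. Thus
$$np^2Var(\hat\mu)=\sigma_0^2(p,n)+\mu^2f(0)\int D^2+2\mu\sum_{|k|<m}\int Dg_k+\tilde O(n^{-1/2}).\tag{A.6}$$
As $D$ is odd, Lemma 3 gives $\int Dg_k=\int D\{g_k-g_k(0)\}=O(H^{1+\theta})$. This proves (4), with $J=\int D^2$ and the stated bound on $r_n$. The two $o(\cdot)$ forms follow from (iii). For the case $\delta>1$, note that $H^{1+\theta}\le n^{-(1+\theta)/4}$ and $(1+\theta)/4>1/3$.

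To obtain (5), let $K_s(y)=s^{-1}K(y/s)$. Since $EU=0$, we have $\int yG_r(y)K_s(y)\,dy=-s\,c_K(s/r)$. Integrating by parts,
$$\int D^2=2\int yD(y)\{K_h(y)-K_b(y)\}\,dy=2\{h\,c_K(h/b)+b\,c_K(b/h)-(h+b)c_K(1)\}.\qquad\square$$

**Proof of Corollary 1**

Take $b=h$. By (2) and $EU=0$, $\tilde\mu_{p,h}=\hat\mu-V/p$, where $V=hE_U[U\{S_0(\hat\nu-hU)-S_0(\hat\nu)\}]$ is bounded. On $\Omega$, (A.1) and (iii) give
$$V=\sigma_K^2h^2f(0)+O\{h^2(h+\epsilon)\}+\tilde O(h^{3/2}n^{-1/2})=\sigma_K^2h^2f(0)+o(hn^{-1/2}).$$
Hence $\|V-\sigma_K^2h^2f(0)\|_2=o(hn^{-1/2})$. Subtracting $V/p$ therefore changes the bias in Theorem 2 by $-p^{-1}\sigma_K^2h^2f(0)+o(h^2)$, and the variance by $o(n^{-1}h)$. □

**The normal kernel**

The support of $K$ was used for three purposes, and the normal kernel serves for each.

- It kept arguments inside $\mathcal B$. For normal $U$, $E\{|U|^jI(H|U|>\eta/2)\}$ is negligible for each $j\ge0$, as are $a$, $D$ and $\phi$ outside $\mathcal N$. Discarding these parts adds only negligible errors.
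- It gave $\int|y|^j|D(y)|\,dy=O(H^{j+1})$ and $\int|y|^ja(y)\,dy=O(H^{j+2})$ for $j\ge0$. These still hold by scaling.
- It bounded $\hat\mu$ on $\Omega^c$. For normal $U$ we have $E(U\mid U\ge u)\le u^++1$. Hence $\hat\nu\le\hat\mu\le\max(\hat\nu,\max_tY_t)+h$, while $|\hat\nu|\le\max_t|Y_t|+Cb$.

This completes the proofs.

**Two examples**

These examples are not used in the proofs. They justify two of the remarks in Section 3.

With probability $1-p/2$, independently of the past, draw $Y_t$ uniformly from $[p-1,p/2]$. Otherwise put $Y_t=1+\Lambda_t\xi_t$, where $\xi_t$ is an independent standard exponential variable. The scale $\Lambda_t$ equals $1$ unless $Y_{t-1}\in(0,1)$, in which case it is specified below.

A value in $(0,1)$ is always a fresh uniform draw, so this defines a stationary 1-dependent sequence. It has $\nu_p=0$ and $f=1$ near $0$. Also $F_k(x,y)=F(x)F(y)$ if $k\ge2$ or $y<1$. Near $0$ we have $g_0(x)=x^+$ and
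$$g_1(x)=\text{constant}+\tfrac p2E(\Lambda_t\mid Y_{t-1}=x),$$
and every other $g_k$ is constant. Formula (A.6) used (ii)(b) only to bound the $g_k$ and the joint densities on $\mathcal N^2$. It therefore applies to both examples.

*Example 1.* Let $\Lambda_t=2$ when $Y_{t-1}\in(0,1)$. All second derivatives of the $F_k$ are uniformly bounded near $(0,0)$. However, $\int Dg_1=\frac p2(h-b)EU^+$. For $b=2h$, the variance contains an additional term of exact order $h/n$, so (4) fails.

*Example 2.* When $Y_{t-1}=x\in(0,1)$, let $\Lambda_t=1/x$ with probability $x^{9/8}$, and $\Lambda_t=1$ otherwise. Then (ii)(a) holds for $\delta<1/8$. For $x$ near $0$ and $u\ge0$,
$$\partial_xF_1(x,1+u)=1-\tfrac p2e^{-u}+\tfrac p2(x^+)^{9/8}(e^{-u}-e^{-xu}).$$
Its derivative in $x$ is bounded uniformly in $u$, so (ii)(b) holds too. Here $\int Dg_1=c(h^{9/8}-b^{9/8})+O(H^2)$ with $c>0$. The bandwidths $h=n^{-1/3}$ and $b=n^{-2/7}$ satisfy (iii), and they make $n|r_n|$ of exact order $n^{-9/28}$. Since $9/28<1/3$, $r_n$ is not $o(n^{-1}h)$.
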